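# TOPOLOGICAL LIMITS OF A CHARACTERIZATION OF WEAK SHARP MINIMIZERS AT A VERTEX OF THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studniarski's derivative characterization of constrained weak sharp local minimizers of order $m$ assumes that a relative normal cone to the solution set lies in a tangent cone to the feasible set. We show that, at a regular vertex of the feasible set in $\mathbb R^n$, $n\ge3$, this assumption bounds the Betti numbers of the contingent cone to the solution set in terms of $n$ alone. With its apex removed, this cone has at most $n$ components, and its local Betti numbers sum to less than $6^n$. Linearly constrained problems satisfying all assumptions of the characterization attain the first bound and show that the second must be exponential. For conic data, we also give an exact criterion for the assumption.

**Keywords:** weak sharp minimizer; relative normal cone; contingent cone; Betti number; acute set.

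**2020 AMS Subject Classification:** 49J52; 90C30; 52A40

## 1. Introduction

Weak sharp minima, due to Burke and Ferris [2], describe the growth of a function away from a possibly non-isolated solution set $S$. Studniarski and Ward [11] characterized those of order $m$ by directional derivatives along normals to $S$. Studniarski [10] carried this approach over to the problem

$$\min\{f(x)\mid x\in C\}. \tag{1}$$

His Theorems 3.4, 3.5 and 4.1 avoid the indicator function of $C$. At the points considered here, the assumptions of all three contain the inclusion

$$N_C(S,x_0)\subset \operatorname{cl}Ik(C,x_0), \tag{2}$$

whose terms are recalled in Section 2. Finding verifiable criteria for (2) and the accompanying assumptions is left open in [10].

We show how far any such criterion can reach when $x_0$ is a *regular vertex* of $C$. This means that the contingent cone $K(C,x_0)$ equals $\operatorname{cl}Ik(C,x_0)$, is convex, and contains no line. Let $M_k(n)$ be the largest $k$-th local Betti number of $K(S,x_0)$ compatible with (2) at a regular vertex in $\mathbb R^n$. The closed set $S$ and the number of constraints are arbitrary, so it is not evident that $M_k(n)$ is finite. For $n\ge3$ and $1\le k\le n-2$, we prove that

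$$M_1(n)=n-1,\qquad 2^{n-2}\le M_{n-2}(n)<2^{n-1},$$

$$\max\left\{\binom{n-1}{k},\,2^k\right\}\le M_k(n)\le\min\left\{\Big(\frac{en}{k}\Big)^{2k},\ 2\Big(\frac{\gamma n\log^2n}{k}\Big)^k\right\},$$

where $\gamma$ is an absolute constant. Thus $M_k(n)=n^{k+o(1)}$ for fixed $k$, and $\log M_k(n)$ has order $k\log(en/k)$ uniformly in $k$. For every $m$, the lower bounds come from weak sharp minimizers satisfying all assumptions of [10, Theorem 3.5].

Several ideas are borrowed from convex geometry. Our count of critical points adapts the bound of Hann [6] and Hug [7] on the mean number of normals through a point of a convex body; see also [4]. The upper bound in degree $n-2$ ends with the packing argument of Danzer and Grünbaum [3]. The corresponding example uses the acute sets of Gerencsér and Harangi [5]. Other characterizations of weak sharp minima appear in [12]. We know of no earlier topological bound derived from (2).

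The following notation is used throughout. The Euclidean distance to $S$ is $d_S$, the set of points of $S$ nearest to $x$ is $P(S,x)$, and $B(x,r)$ is a closed ball. The *link* of a closed cone $T$ is its set of unit vectors. Its local Betti numbers are

$$b_k(T):=\dim H_k(T,T\setminus\{0\}),$$

with singular homology over a fixed field. For $k\ge1$, this is the reduced Betti number of the link in degree $k-1$. In particular, if $T\neq\{0\}$, then $T\setminus\{0\}$ has $b_1(T)+1$ path components.

## 2. A review of cones and auxiliary results

Let $S\subset C$ be closed subsets of $\mathbb R^n$, and let $x_0\in S$.

The contingent cone $K(C,x_0)$ consists of all limits of $(x_j-x_0)/t_j$ with $x_j\in C$ and $t_j\to0^+$. The interior Ursescu cone $Ik(C,x_0)$ is the open set of all $y$ such that $x_0+tv\in C$ for all small $t>0$ and all $v$ near $y$. The relative normal cone $N_C(S,x_0)$ consists of all limits of $(x_j-s_j)/t_j$ with $C\ni x_j\to x_0$, $s_j\in P(S,x_j)$ and $t_j>0$. Taking $C=\mathbb R^n$ gives the Mordukhovich cone $N(S,x_0)$.

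Let $f:\mathbb R^n\to\mathbb R$ be constant on $S$, and let $m\ge1$ be an integer. The point $x_0$ is a *weak sharp local minimizer of order $m$* for (1) if, for some $\beta>0$,

$$f(x)-f(x_0)\ge\beta\, d_S(x)^m\quad\text{for all }x\in C\text{ near }x_0.$$

Put $S(x_0):=\{x_0\}\cup\bigcup_{x\in C\setminus S}P(S,x)$ and

$$d^mf^K_{S(x_0)}(x_0;y):=\liminf_{\substack{\operatorname{bd}S(x_0)\ni s\to x_0\\ (t,v)\to(0^+,y)}}\frac{f(s+tv)-f(s)}{t^m}.$$

Fixing $s=x_0$ in this formula defines $d^mf^K(x_0;y)$.

**Theorem 2.1** ([10, Theorem 3.5]). *Let $x_0\in\operatorname{bd}S$, and assume:*

(i) *$K(S,x_0)\cap N(S,x_0)=\{0\}$;*

(ii) *inclusion (2) holds;*

(iii) *$d^mf^K(x_0;\cdot)$ and $d^mf^K_{S(x_0)}(x_0;\cdot)$ agree on $N_C(S,x_0)$;*

(iv) *$d^mf^K(x_0;\cdot)$, restricted to $\operatorname{cl}Ik(C,x_0)$, is finite and continuous.*

*Then $x_0$ is a weak sharp local minimizer of order $m$ if and only if $d^mf^K(x_0;y)>0$ for every nonzero $y\in N(S,x_0)\cap\operatorname{cl}Ik(C,x_0)$.*

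Assumption (ii) cannot be deleted, even at a regular vertex. For $C=\{x\in\mathbb R^2\mid x_2\ge|x_1|\}$, $S=\{0\}\times[0,\infty)$ and $f=0$, the other assumptions hold at the origin. The derivative test is vacuous there, although the minimum is not weak sharp.

Every vertex of a full-dimensional convex polyhedron is regular. In the setting of inequality constraints in [10, Lemma 4.1], a point is a regular vertex exactly when the active generalized gradients span $\mathbb R^n$.

We need two further results. The first is a case of the Morse inequalities on a positively invariant set.

**Proposition 2.1** ([8, Chapter 8]). *Let $\varphi:\mathbb R^n\to\mathbb R$ be smooth, with Lipschitz gradient and only nondegenerate critical points. Assume that $\|\nabla\varphi(u)\|\to\infty$ as $\|u\|\to\infty$. Let $\Lambda$ be closed and forward invariant under $u'=-\nabla\varphi(u)$, with no critical point on its boundary. Write $\Lambda^\alpha:=\Lambda\cap\{\varphi\le\alpha\}$. If all critical values lie in $(\alpha,\beta)$, then $\dim H_k(\Lambda^\beta,\Lambda^\alpha)$ is at most the number of critical points of index $k$ in $\Lambda$.*

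The second is a theorem of Bizeul and Klartag, applied to an isotropic linear image of a body and to its negative.

**Proposition 2.2** ([1, Theorem 1.3]). *There is an absolute constant $\gamma_0$ such that every convex body $A\subset\mathbb R^n$, $n\ge2$, with centroid $0$ satisfies*

$$\operatorname{vol}\big(A\cap(-\lambda_nA)\big)\ge\tfrac12\operatorname{vol}A,\qquad \lambda_n:=\gamma_0\log^2n.$$

## 3. Bounds for problems with a set constraint

Let $\Gamma$ be a closed convex cone, and let

$$D:=\{a\mid\langle a,x\rangle\ge0\ \text{for all }x\in\Gamma\}$$

be its dual. By Moreau's theorem, every $u$ has a unique decomposition

$$u=u^+-u^-,\qquad u^+\in\Gamma,\quad u^-\in D,\quad\langle u^+,u^-\rangle=0.$$

Here $u^+$ is the projection of $u$ onto $\Gamma$. It vanishes exactly when $u\in-D$.

Call a nonempty closed cone $T\subset\Gamma$ *admissible* if $x-p\in\Gamma$ whenever $x\in\Gamma$ and $p\in P(T,x)$. Equivalently, $N_\Gamma(T,0)\subset\Gamma$. If $\Gamma$ has interior points, this is precisely (2) for $C=\Gamma$, $S=T$ and $x_0=0$.

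**Lemma 3.1.** *Suppose that $\Gamma=K(C,x_0)=\operatorname{cl}Ik(C,x_0)$ is convex and that (2) holds. Then $T:=K(S,x_0)$ is admissible.*

**Proof.** Let $x\in\Gamma$, $p\in P(T,x)$ and $z:=(x+p)/2$. Then $z\in\Gamma$ and $P(T,z)=\{p\}$. Choose $t_j\to0^+$ and $p_j'\to p$ with $x_0+t_jp_j'\in S$. Since $z\in\operatorname{cl}Ik(C,x_0)$, there are $z_j\to z$ with $x_0+t_jz_j\in C$.

Take $x_0+t_jp_j\in P(S,x_0+t_jz_j)$. The inequality $\|z_j-p_j\|\le\|z_j-p_j'\|$ shows that $\{p_j\}$ is bounded and that its cluster points lie in $P(T,z)$. Hence $p_j\to p$, and $(x-p)/2=z-p\in N_C(S,x_0)\subset\Gamma$. □

With a closed cone $T\subset\Gamma$ we associate the closed cone

$$\Lambda:=\{u\mid u^+\in T\}.$$

It contains $-D$, and $\Lambda\cap\Gamma=T$.

**Lemma 3.2.** *Let $T$ be admissible, and let $\theta\in\{0,1\}$. A locally Lipschitz curve which starts in $\Lambda$ and satisfies*

$$u'\in\theta(u^++u^-)-D\quad\text{almost everywhere}$$

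*remains in $\Lambda$.*

**Proof.** Put $\psi(t):=\frac12d_T(u(t)^+)^2$. Fix $t$ at which the inclusion holds and $\psi,u^+,u^-$ are differentiable. Take $p\in P(T,u(t)^+)$, and let $y:=u(t)^+-p\in\Gamma$.

We have $\psi(s)\le\frac12\|u(s)^+-p\|^2$, with equality at $s=t$. Hence $\psi'(t)=\langle y,(u^+)'(t)\rangle$.

The nonnegative numbers $\langle p,u(t)^-\rangle$ and $\langle y,u(t)^-\rangle$ sum to zero, so both vanish. The nonnegative function $s\mapsto\langle y,u(s)^-\rangle$ therefore has derivative zero at $t$. Also $\langle y,p\rangle=0$, because $T$ is a cone. It follows that

$$\psi'(t)=\langle y,u'(t)\rangle\le\theta\langle y,u(t)^++u(t)^-\rangle=\theta\|y\|^2=2\theta\psi(t).$$

Gronwall's inequality gives $\psi=0$. □

Our criterion says that $T$ must be closed under projected gradient steps for every linear function minimized over $\Gamma$ at the origin.

**Theorem 3.1.** *For a nonempty closed cone $T\subset\Gamma$, the following are equivalent:*

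(a) *$T$ is admissible;*

(b) *$\Lambda-D\subset\Lambda$;*

(c) *$(z-a)^+\in T$ for all $z\in T$ and $a\in D$.*

**Proof.** (a) $\Rightarrow$ (b): Apply Lemma 3.2 with $\theta=0$ to a segment.

(b) $\Rightarrow$ (c): Use $T\subset\Lambda$.

(c) $\Rightarrow$ (a): Let $x\in\Gamma$, $p\in P(T,x)$, $a\in D$ and $t>0$. Projection onto $\Gamma$ is nonexpansive, so

$$\|x-p\|\le\|x-(p-ta)^+\|\le\|x-p+ta\|.$$

Letting $t\to0^+$ gives $\langle a,x-p\rangle\ge0$. Thus $x-p\in\Gamma$. □

Until the end of Theorem 3.2, assume that $\Gamma$ has interior points and contains no line. Fix a unit vector $h\in\operatorname{int}\Gamma\cap\operatorname{int}D$. One exists, since otherwise separation would give a nonzero element of $D\cap(-\Gamma)=\{0\}$. Define the compact convex sets

$$\Delta:=\{a\in D\mid\langle h,a\rangle\le1\},\qquad Q:=\{a\in D\mid\langle h,a\rangle=1\}.$$

The next lemma converts the homology of $T$ into a volume.

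**Lemma 3.3.** *Let $T$ be admissible, let $E\subset\Delta$ be compact with positive volume, and let $t>0$. Then*

$$\sum_{k\ge0}b_k(T)\,t^k\le\frac{\operatorname{vol}\big((1+t)\Delta-tE\big)}{\operatorname{vol}E}. \tag{3}$$

**Proof.** *Step 1: smoothing.* The function $\frac12\|u^+\|^2$ is convex and has the nonexpansive gradient $u^+$. Let $\sigma$ be its convolution with a smooth even probability density supported in $B(0,\varepsilon)$. Put

$$X(u):=\nabla\sigma(u),\qquad Y(u):=X(u)-u,\qquad R:=X+Y.$$

The maps $X$ and $Y$ are the convolutions of $u^+$ and $u^-$. Therefore

$$X(u)\in\Gamma,\qquad Y(u)\in D,\qquad \|X(u)-u^+\|=\|Y(u)-u^-\|\le\varepsilon.$$

Moreover, $0\le\sigma(u)-\frac12\|u^+\|^2\le\varepsilon^2/2$, and the eigenvalues of $J:=\nabla^2\sigma$ lie in $[0,1]$. Let $\iota(u)$ be the number of eigenvalues of $J(u)$ exceeding $1/2$.

*Step 2: a Morse function.* Let $c$ be a regular value of $R$ with $B(c,3\varepsilon)\subset D$. We claim that

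$$b_k(T)\le\#\{u\mid R(u)=c,\ \iota(u)=k\}. \tag{4}$$

Define $\varphi(u):=\langle c,u\rangle+\frac12\|u\|^2-2\sigma(u)$. Then

$$-\nabla\varphi(u)=R(u)-c=u^++u^--\tilde c(u),$$

where $\|\tilde c(u)-c\|\le2\varepsilon$, so that $\tilde c(u)\in\operatorname{int}D$. The gradient is Lipschitz. Its norm tends to infinity, because $\|u^++u^-\|=\|u\|$. The Hessian is $I-2J=-R'$, so each critical point $u$ is nondegenerate and has index $\iota(u)$. In particular, there are finitely many critical points.

By Lemma 3.2 with $\theta=1$, the negative gradient flow preserves $\Lambda$. If $u\in\Lambda$ is critical, then

$$u=2u^+-\tilde c(u)\in T-\operatorname{int}D\subset\operatorname{int}\Lambda.$$

Thus Proposition 2.1 applies.

The function $\varphi$ differs by a bounded amount from

$$\langle c,u\rangle+\tfrac12\|u^-\|^2-\tfrac12\|u^+\|^2.$$

Hence it is bounded below on $-D$ and tends to $-\infty$ at infinity in $T$. Choose $\alpha<\inf_{-D}\varphi$ and $\beta>\sup_T\varphi$ with all critical values in $(\alpha,\beta)$. For large $r>0$, the set $T_r:=\{z\in T\mid\|z\|\ge r\}$ lies in $\Lambda^\alpha$. We obtain maps of pairs

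$$(T,T_r)\hookrightarrow(\Lambda^\beta,\Lambda^\alpha)\xrightarrow{\ u\mapsto u^+\ }(T,T\setminus\{0\}).$$

Their composition is the inclusion, which induces an isomorphism in homology. So $b_k(T)\le\dim H_k(\Lambda^\beta,\Lambda^\alpha)$, and (4) follows.

*Step 3: averaging over $c$.* The map $\Phi:=tX-Y$ has the positive definite derivative $tJ+I-J$, and is therefore injective. For $\mu\in[0,1]$, both $t(2\mu-1)$ and $1-2\mu$ are at most $t\mu+1-\mu$. Multiplying over the eigenvalues of $J$ gives

$$t^{\iota(u)}\,|\det R'(u)|\le\det\Phi'(u).$$

Let $E_\varepsilon:=\{c\in E\mid B(c,3\varepsilon)\subset D\}$. By (4), Sard's theorem and the area formula,

$$\operatorname{vol}(E_\varepsilon)\sum_kb_k(T)t^k\le\int_{R^{-1}(E_\varepsilon)}t^{\iota(u)}|\det R'(u)|\,du\le\operatorname{vol}\Phi\big(R^{-1}(E_\varepsilon)\big).$$

If $R(u)=c\in E$, then $\langle h,Y(u)\rangle=\langle h,c\rangle-\langle h,X(u)\rangle\le1$, so $Y(u)\in\Delta$. Consequently,

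$$-\Phi(u)=(1+t)Y(u)-tc\in(1+t)\Delta-tE.$$

Finally, $\operatorname{vol}E_\varepsilon\to\operatorname{vol}E$ as $\varepsilon\to0^+$, because $\operatorname{bd}D$ is a null set. □

**Theorem 3.2.** *Let $n\ge3$, and let $\Gamma\subset\mathbb R^n$ be a closed convex cone which has interior points and contains no line. Every admissible cone $T\subset\Gamma$ satisfies:*

(a) *$\sum_kb_k(T)\le(3+2\sqrt2)^n$, and $b_k(T)\le(en/k)^{2k}$ for $1\le k\le n$;*

(b) *$b_k(T)\le2\big(\gamma n(\log^2n)/k\big)^k$ for $1\le k\le n$, with an absolute constant $\gamma$;*

(c) *$b_1(T)\le n-1$;*

(d) *$b_{n-2}(T)\le2^{n-1}-1$.*

**Proof.** (a) We estimate (3) for $E=\Delta$ by the convolution argument of Rogers and Shephard [9]. Let $\alpha,\beta,s>0$. If $z=\alpha a-\beta a'$ with $a,a'\in\Delta$, then

$$\alpha a+s\Delta\subset(\alpha+s)\Delta\cap\big(z+(\beta+s)\Delta\big).$$

Integrating the volume of this intersection over $z\in\mathbb R^n$ gives

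$$s^n\operatorname{vol}(\alpha\Delta-\beta\Delta)\le(\alpha+s)^n(\beta+s)^n\operatorname{vol}\Delta.$$

With $\alpha=1+t$, $\beta=t$ and $s=\sqrt{\alpha\beta}$, we obtain

$$\sum_kb_k(T)t^k\le\big(\sqrt{1+t}+\sqrt t\big)^{2n}\le e^{2n\sqrt t}.$$

Take $t=1$ in the first inequality and $t=(k/n)^2$ in the second.

(b) Let $g$ be the centroid of $\Delta$. Put $A:=\Delta-g$ and $E:=g+\big(A\cap(-\lambda_nA)\big)$. Then

$$(1+t)\Delta-tE\subset g+(1+t+t\lambda_n)A.$$

Proposition 2.2 and (3) give $b_k(T)t^k\le2e^{nt(1+\lambda_n)}$. Take $t=k/(n(1+\lambda_n))$.

For (c) and (d), we may assume that $T\ne\{0\}$. We first check that its link is a Euclidean neighborhood retract. The function

$$\tau(u):=\min\{t\ge0\mid u-th\in\Lambda\}$$

is finite, since $-D\subset\Lambda$. If $B(h,\rho)\subset D$, Theorem 3.1(b) gives $\tau(v)\le\tau(u)+\|u-v\|/\rho$. Hence $u\mapsto(u-\tau(u)h)^+$ is a continuous retraction of $\mathbb R^n$ onto $T$. The link is therefore a retract of an open subset of $\mathbb R^n$. In particular, it has finitely many path components, and they are compact.

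(c) Let $T_1,\dots,T_l$ be the components of $T\setminus\{0\}$. We shall use the implication

$$z\in T_i,\quad a\in D,\quad(z-a)^+\ne0\quad\Longrightarrow\quad(z-a)^+\in T_i. \tag{5}$$

Indeed, the path $(z-ta)^+$, $0\le t\le1$, lies in $T$. If it met the origin, then $z-a$ would belong to $-D$.

Let $x=x_i$ minimize $\langle h,\cdot\rangle$ over the unit vectors of $T_i$, and put $\lambda:=\langle h,x\rangle\in(0,1]$. The vector $w:=(x-h/2)^+$ satisfies

$$\|w\|\ge\langle w,x\rangle\ge1-\lambda/2>0.$$

Thus $w\in T_i$ by (5). The choice of $x$ gives

$$\|w\|^2=\langle x-h/2,w\rangle\le(1-\lambda/2)\|w\|.$$

These inequalities force $w=(1-\lambda/2)x$. Hence $a:=h-\lambda x=2(x-h/2)^-$ belongs to $D$ and is orthogonal to $x$.

Next, $x$ is the only unit vector of $\Gamma$ orthogonal to $a$. Let $y$ be any such vector. For small $\delta>0$, we have $h-\delta y\in D$ and

$$\big(\lambda x-(h-\delta y)\big)^+=(\delta y-a)^+=\delta y.$$

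So $y\in T_i$, and $\lambda\le\langle h,y\rangle=\lambda\langle x,y\rangle$. This gives $y=x$.

Now let $z\in T$ satisfy $\langle z,x\rangle>0$. By the preceding paragraph and compactness, $z+\nu a$ has positive inner product with every unit vector of $\Gamma$ when $\nu$ is large. Thus $a':=z+\nu a-\delta x\in D$ for small $\delta>0$. Since $(z-a')^+=\delta x$, implication (5) shows that $z\in T_i$.

Consequently, $\langle x_i,x_j\rangle\le0$ for $i\ne j$. A linear dependence among the $x_i$ would give

$$v:=\sum_{i\in I}\alpha_ix_i=\sum_{j\in I'}\alpha_jx_j,$$

with positive coefficients and disjoint sets $I,I'$, not both empty. Then $\|v\|^2\le0$ and $\langle h,v\rangle>0$, which is impossible. Hence $l\le n$.

(d) If $T=\Gamma$, then $T\setminus\{0\}$ is convex and there is nothing to prove. Otherwise $h\notin T$, since $h\in T$ would give $\Lambda\supset[0,\infty)h-D=\mathbb R^n$.

Put $\mu(z):=\min_{a\in Q}\langle a,z\rangle$. For $z\in T\setminus\{0\}$ and $0\le s\le1$, the point $z-s\mu(z)h$ is nonzero and lies in $\Gamma\cap\Lambda=T$. This defines a deformation retraction of $T\setminus\{0\}$ onto $(T\cap\operatorname{bd}\Gamma)\setminus\{0\}$.

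The link of $T\cap\operatorname{bd}\Gamma$ is therefore a compact Euclidean neighborhood retract. It lies in the link of $\operatorname{bd}\Gamma$, which is an $(n-2)$-sphere. If it is the whole sphere, then $b_{n-2}(T)=0$. Otherwise, Alexander duality shows that $b_{n-2}(T)+1$ is the number of components of $\operatorname{bd}\Gamma\setminus T$.

Let $\Omega_1,\dots,\Omega_l$ be distinct components of this set. Choose $x_i\in\Omega_i$ and $a_i\in Q$ with $\langle a_i,x_i\rangle=0$. The convex set

$$V_i:=\{\lambda x_i-\nu a_i+a\mid\lambda>0,\ \nu\ge0,\ a\in D\}$$

misses $\Lambda$, by Theorem 3.1(b) and the relation $(\lambda x_i-\nu a_i)^+=\lambda x_i\notin T$. It contains $\operatorname{int}D-[0,\infty)a_i$. In particular, it contains $h$ and $\operatorname{ri}Q-a_i$, where ri denotes relative interior.

For $z\notin\operatorname{int}\Gamma$, let $\pi(z)$ be the unique point of $[h,z]\cap\operatorname{bd}\Gamma$. The map $\pi$ is continuous. Given $w\in\operatorname{ri}Q-a_i$, consider the broken line with successive vertices

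$$x_i,\qquad x_i-\langle h,x_i\rangle a_i,\qquad w.$$

It lies in $V_i$. It avoids $\operatorname{int}\Gamma$, because $\langle a_i,\cdot\rangle\le0$ on its first segment and $\langle h,\cdot\rangle=0$ on its second. Its image under $\pi$ is a path in $V_i\cap\operatorname{bd}\Gamma$ starting at $x_i$. Hence $\pi(w)\in\Omega_i$.

The sets $\operatorname{ri}Q-a_i$ are thus pairwise disjoint. Since $q-a_i=q'-a_j$ is equivalent to $q+a_j=q'+a_i$, so are the sets $\operatorname{ri}Q+a_i$. These all lie in $2Q$. Comparing $(n-1)$-dimensional volumes, as in [3], gives $l\le2^{n-1}$. □

**Corollary 3.1.** *Suppose that $\Gamma=K(C,x_0)=\operatorname{cl}Ik(C,x_0)$ is convex and that (2) holds. Let $L:=\Gamma\cap(-\Gamma)$, and assume that $r:=n-\dim L\ge3$. Then $K(S,x_0)\cap L^\perp$ satisfies the bounds of Theorem 3.2 with $r$ in place of $n$. In particular, at a regular vertex they hold for $K(S,x_0)$ itself.*

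**Proof.** By Lemma 3.1, $K(S,x_0)$ satisfies Theorem 3.1(c). Within $L^\perp$, the cone $\Gamma\cap L^\perp$ has interior points, contains no line, and has dual $D$. Projection onto $\Gamma$ maps $L^\perp$ into itself. Hence condition (c) passes to $K(S,x_0)\cap L^\perp$, and Theorem 3.2 applies. □

Inclusion (2) alone gives no bound for the whole cone when $\dim L\ge2$, since every closed cone in $L$ is admissible.

## 4. Examples with linear inequality constraints

We now show that the bounds are nearly attained, even when all four assumptions of Theorem 2.1 are imposed.

Let $C=\Gamma$ be a polyhedral cone which has interior points and contains no line. Fix $1\le k\le n-2$, and let $S$ be the union of its $k$-dimensional faces. For each such face $F$, choose $a_F\in D$ with $F=\Gamma\cap a_F^\perp$. Define

$$f(x):=\Big(\max\big\{0,\ \min_F\langle a_F,x\rangle\big\}\Big)^m. \tag{6}$$

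The solution set of (1) is then $S$.

**Lemma 4.1.** *Suppose that every $k$-dimensional face $F$ satisfies*

$$\big(F^\perp\cap(\Gamma+\operatorname{span}F)\big)\setminus\{0\}\subset\Gamma\setminus S. \tag{7}$$

*Then assumptions* (i)–(iv) *of Theorem 2.1 hold at the origin, which is a weak sharp local minimizer of order $m$.*

**Proof.** Let $x\in\mathbb R^n$ and $p\in P(S,x)$. Let $G$ be the face containing $p$ in its relative interior. If $\dim G=k$, then $x-p\in G^\perp$.

Suppose that $\dim G<k$. The tangent cone $\Gamma+\operatorname{span}G$ is generated by the cones $G'+\operatorname{span}G$, where $G'\supset G$ ranges over faces of dimension $\dim G+1$. These faces lie in $S$, so $x-p$ has nonpositive inner product with every element of these cones. Hence $x-p\in-D$.

It follows that $N(S,0)\subset(-D)\cup\bigcup_FF^\perp$. Since $\Gamma\cap(-D)=\{0\}$, condition (7) gives (i).

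If also $x\in\Gamma$, then $x-p\in\Gamma+\operatorname{span}G$. In the first case, (7) gives $x-p\in\Gamma$. In the second, $x-p$ lies in this tangent cone and in its polar, so $x=p$. This proves (ii).

For $s\in S$ and $t>0$, we have

$$f(s+tv)-f(s)\ge t^mf(v), \tag{8}$$

with equality at $s=0$. Since $0\in\operatorname{bd}S(0)\subset S$, both derivatives in (iii) equal the continuous function $f$. This proves (iii) and (iv). Finally, $f>0$ on $\Gamma\setminus S$, so (i) and Theorem 2.1 give weak sharpness. □

**Theorem 4.1.** *Let $m\ge1$, $n\ge3$ and $1\le k\le n-2$. There is a problem (1) with finitely many linear inequality constraints and solution set $S$ such that:*

(a) *the origin is a regular vertex of $C$ and a weak sharp local minimizer of order $m$;*

(b) *assumptions* (i)–(iv) *of Theorem 2.1 hold there;*

(c) *$b_k(K(S,0))=\max\{\binom{n-1}{k},2^k\}$.*

**Proof.** We realize the two numbers in (c) separately.

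*The number $\binom{n-1}{k}$.* Fix $0<\delta<1/n$. Choose a basis $v_1,\dots,v_n$ with $\|v_i\|^2=1-\delta$ and $\langle v_i,v_j\rangle=-\delta$ for $i\ne j$. Let $\Gamma$ be the cone it generates.

Let $F$ be generated by $\{v_i\mid i\in I\}$, where $|I|=k$. Take a nonzero $y=\sum y_jv_j$ in $F^\perp\cap(\Gamma+\operatorname{span}F)$, and put $\eta:=\sum y_j$. Then $y_i=\delta\eta$ for $i\in I$, and $y_j\ge0$ for $j\notin I$. Hence

$$(1-k\delta)\eta=\sum_{j\notin I}y_j.$$

As $y\ne0$, both sides are positive. All coordinates of $y$ are therefore nonnegative, and at least $k+1$ are positive. This proves (7).

The link of $S$ is the $(k-1)$-skeleton of an $(n-1)$-simplex, so $b_k(S)=\binom{n-1}{k}$.

*The number $2^k$, for $k=n-2$.* By [5], there are $l=2^{n-2}+1$ points $q_1,\dots,q_l\in\mathbb R^{n-1}$ with

$$\langle q_j-q_i,\,q_r-q_i\rangle>0\quad\text{for all distinct }i,j,r.$$

They span $\mathbb R^{n-1}$ affinely, since such a set in $\mathbb R^{n-2}$ has at most $2^{n-2}$ points [3]. For $\varepsilon>0$, put

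$$a_i:=(\varepsilon q_i,1),\qquad\Gamma:=\{x\mid\langle a_i,x\rangle\ge0,\ i=1,\dots,l\}.$$

This cone has interior points and contains no line.

For distinct $i,j,r$, write the orthogonal projection of $a_r$ onto $\operatorname{span}\{a_i,a_j\}$ as $\alpha a_i+\beta a_j$. By Cramer's rule, $\beta$ has the sign of

$$\|a_i\|^2\langle a_j,a_r\rangle-\langle a_i,a_j\rangle\langle a_i,a_r\rangle=\varepsilon^2\langle q_j-q_i,q_r-q_i\rangle+O(\varepsilon^4).$$

The formula for $\alpha$ is symmetric. Fix $\varepsilon$ so small that all these coefficients are positive. Every nonzero $y\in\operatorname{span}\{a_i,a_j\}$ then satisfies

$$\langle a_i,y\rangle\ge0,\quad\langle a_j,y\rangle\ge0\quad\Longrightarrow\quad\langle a_r,y\rangle>0\ \text{ for all }r\ne i,j. \tag{9}$$

If $F$ is an $(n-2)$-dimensional face, then $F^\perp=\operatorname{span}\{a_i,a_j\}$ for two constraints active on $F$. By (9), each vector on the left of (7) belongs to $\Gamma$ and has at most one active constraint. Points of $S$ have at least two, so (7) holds.

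Applying (9) with $\langle a_i,y\rangle=0<\langle a_j,y\rangle$ shows that each constraint defines a facet. Thus $\operatorname{bd}\Gamma\setminus S$ has $l$ components. Alexander duality gives $b_{n-2}(S)=l-1=2^{n-2}$.

*The number $2^k$, for $k<n-2$.* Take the preceding problem in $\mathbb R^{k+2}$, and replace its data by

$$C\times[0,\infty)^{n-k-2},\qquad S\times\{0\},\qquad f(x)+\|z\|^m.$$

The points of $S\times\{0\}$ nearest to $(x,z)$ are $(p,0)$ with $p\in P(S,x)$, so (i) and (ii) persist. So does (8), which gives (iii) and (iv). Weak sharpness follows as in Lemma 4.1, and the Betti numbers are unchanged. □

Corollary 3.1 and Theorem 4.1 together prove the estimates for $M_k(n)$ stated in the Introduction. The obstruction already occurs for a quadratic program in three variables.

**Example 4.1.** Let

$$C:=\{x\in\mathbb R^3\mid|x_1|+|x_2|\le x_3\},\qquad f(x):=x_3^2-x_1^2-x_2^2.$$

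The solution set $S$ consists of the four edges of $C$. For $x\in C$ with $|x_2|\le|x_1|$, put $\rho:=x_3-|x_1|-|x_2|$. Comparison with $(x_1,0,|x_1|)\in S$ gives

$$d_S(x)^2\le x_2^2+(\rho+|x_2|)^2\le2(\rho^2+2x_2^2)\le2f(x).$$

The other case is symmetric, so the origin is a weak sharp minimizer of order 2. However, $b_1(S)=3>n-1$, so (2) fails. It also fails after every local $C^1$ change of coordinates, because such a change acts linearly on the tangent cones.

More generally, let $C\subset\mathbb R^3$ be a cone over an $l$-gon and let $S$ be the union of its edges. Hoffman's error bound, applied to each edge, shows that (6) has a weak sharp minimum of order $m$, while $b_1(S)=l-1$. Weak sharpness itself therefore imposes no bound of the kind proved here. Any extension of [10, Theorems 3.4, 3.5 and 4.1] covering these problems for $l\ge4$ has to give up inclusion (2).

Two gaps remain. In degree $n-2$ our bounds differ by a factor below 2, and the exponential growth rate of the largest total Betti number is located only between $2$ and $3+2\sqrt2$.
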